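# The Approximation Threshold of Budgeted Edge Data Caching under Power-Law Latency Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—In budgeted edge data caching (BEDC), an app vendor places a limited number of replicas on edge servers, and each user gains a benefit that decreases with its latency to the nearest replica. The greedy algorithm obtains a $1-1/e$ fraction of the optimal benefit under every latency model. We determine how much more is attainable when latencies are metric and benefits decay no faster than $r^{-a}$ in the latency $r$. For every $a>0$ and every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm with expected approximation ratio $1-(1-3^{-a})/e-\varepsilon$. It never exceeds the budget. For models such as $r^{-a}$ and $(1+r)^{-a}$, exceeding $1-(1-3^{-a})/e$ by a constant is $\mathcal{NP}$-hard. This settles the approximability of metric BEDC for every power law.**

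***Keywords*—edge data caching, maximum facility location, k-median, randomized rounding, approximation threshold**

## I. Introduction

Caching popular data on edge servers shortens retrieval for nearby users, but an app vendor can pay for only a limited number of replicas. Xia et al. [1] formulated the resulting placement problem, *budgeted edge data caching* (BEDC). They related it to k-median and proved a ratio of $\frac{\alpha}{\alpha+1}(1-1/e)$ for an algorithm with enumeration parameter $\alpha$. Their benefit is a truncated hop count, intended as a generic stand-in for specific latency models.

This leaves a basic question unanswered. **Given a latency model, what fraction of the optimal benefit can a vendor secure in polynomial time?** The greedy algorithm guarantees $1-1/e$ [2], but its analysis ignores the triangle inequality, which is what connects BEDC to k-median.

For example, suppose that the benefit is the retrieval rate $1/r$. In the classical hard instances of k-median, an efficient algorithm serves a $1-1/e$ fraction of the users at their optimal latency and the rest at three times that latency. It therefore collects $1-1/e+1/(3e)\approx0.755$ of the optimum, whereas the greedy guarantee is $0.632$. We prove that the larger number is the true threshold, and that the same holds for every exponent. The contributions are as follows.

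- For metric latencies and benefits that decay no faster than $r^{-a}$, we approach the ratio
$$\rho_a=1-\frac{1-3^{-a}}{e}$$
in randomized polynomial time. Different users may have different benefit functions.
- We show, by the standard coverage reduction, that $\rho_a$ is optimal for power-law models with exponent $a$.
- We analyze a rounding process that never consults the users. The main technical step is a time-dependent potential that loses nothing on the hard instances and remains valid when a user's candidate servers lie at very different distances.

Section II formulates the problem and proves its hardness. Section III presents and analyzes the algorithm. Section IV compares the guarantees, Section V reviews related work, and Section VI concludes.

## II. Problem Formulation

Table I. Summary of notations

| Notation | Description |
|---|---|
| $V$, $N$, $U$ | servers, number of servers, users |
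| $\mathcal B$ | budget, $1\le\mathcal B\le N$ |
| $d$, $g_u$ | latency, benefit function of user $u$ |
| $\mathcal Z(S)$, $OPT$ | benefit of strategy $S$, optimal benefit |
| $\gamma$, $m$ | $3^{-a}$ and $a\gamma/(1-\gamma)$ |
| $x_+$ | $\max\{x,0\}$ |

### A. Problem Statement

The latencies consist of a metric $d$ on $V$ and positive numbers $d(u,v)$ for $u\in U$ and $v\in V$, such that
$$d(u,v')\le d(u,v)+d(v,v'),\qquad d(v,v')\le d(u,v)+d(u,v').\tag{1}$$

Overlapping coverage is allowed. In a connected hop network as in [1], let $d(u,v)$ be an access latency $\delta>0$ plus the number of hops to $v$ from the closest server covering $u$. Then (1) holds if any two servers covering a common user are at most $2\delta$ hops apart.

Call $g:(0,\infty)\to(0,\infty)$ **$a$-regular** if $g(r)$ is non-increasing and $r^ag(r)$ is non-decreasing. Examples are
$$r^{-a},\qquad(1+r)^{-a},\qquad\frac1{1+r^a},\qquad\min\{1,r^{-a}\},\qquad\ln(1+r^{-a}).\tag{2}$$

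Given an $a$-regular function $g_u$ for each user, the objective is
$$\text{maximize }\ \mathcal Z(S)=\sum_{u\in U}g_u(d(u,S))\quad\text{subject to }S\subseteq V,\ |S|\le\mathcal B,$$
where $d(u,S)=\min_{v\in S}d(u,v)$. The values $g_u(d(u,v))$ are part of the input. Running times count real arithmetic operations, including logarithms, exponentials and biased coin tosses.

### B. Problem Hardness

The following reduction is the one used for facility location and k-median [4], [5].

**Theorem 1.** *Let $g\ge0$ be non-increasing and not identically zero. Let $\gamma(g)$ be the infimum of $g(3r)/g(r)$ over rational $r>0$ with $g(r)>0$. For every $\varepsilon>0$, it is $\mathcal{NP}$-hard to approximate BEDC with common benefit function $g$ within $1-(1-\gamma(g))/e+\varepsilon$.*

*Proof:* Feige [3] proved that, for every $\varepsilon'>0$, it is $\mathcal{NP}$-hard to distinguish set systems in which $\mathcal B$ sets cover all elements from those in which any $\mathcal B$ sets cover at most a $1-1/e+\varepsilon'$ fraction.

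Create a server for each set and a user for each element. Put distinct servers at distance $2r$. Put $d(u,v)=r$ if $v$ contains $u$, and $d(u,v)=3r$ otherwise. Then (1) holds. The optimal benefit per user is $g(r)$ in the first case, and at most $(1-1/e+\varepsilon')g(r)+g(3r)/e$ in the second. Choose $r$ so that $g(3r)/g(r)$ is close to $\gamma(g)$. ■

Every function in (2) has $\gamma(g)=3^{-a}$. A truncated linear benefit has $\gamma(g)=0$, so its threshold over general metrics is $1-1/e$.

## III. Strategy Formulation

### A. Optimization Model

We use the standard linear relaxation, whose value is at least $OPT$:
$$\max\sum_{u,v}g_u(d(u,v))\,x_{uv}\quad\text{s.t.}\quad\sum_vx_{uv}\le1,\quad0\le x_{uv}\le y_v\le1,\quad\sum_vy_v\le\mathcal B.\tag{3}$$

### B. Approximation Algorithm

The algorithm, named $\rho$-BEDC, builds on the iterative rounding of Byrka et al. [6]. A server is selected at a rate equal to its current fractional mass, and its selection removes mass from nearby servers. Here the removed fraction varies gradually with distance and with time.

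At time $t\ge0$, let
$$\zeta=e^{-t},\qquad b=\int_0^1re^{-\zeta r}\,dr=e^{-\zeta}\,\frac{e^\zeta-1-\zeta}{\zeta^2}.$$
Then $b$ increases with $t$, and
$$0.264<b\le\frac12,\qquad\frac{e^{-\zeta}}b\ge2-\frac{2\zeta}3,\qquad\frac1b\ge2+\frac{4\zeta}3.\tag{4}$$
The middle bound follows from $\sum_n\zeta^n/(n+2)!\le\frac12\sum_n(\zeta/3)^n$. Multiplying it by $e^\zeta\ge1+\zeta+\zeta^2/2$ gives the last bound.

Define
$$\kappa(D,R)=\begin{cases}\min\left\{1,\dfrac m{2b}\ln\dfrac RD\right\},&0\le D<R,\\[2mm]0,&D\ge R,\end{cases}$$
where $\ln(R/0)=\infty$. Given the current masses $y$ and selected set $S\ne\varnothing$, let $R_v$ be the largest $R\in[0,d(v,S)]$ with $\sum_iy_i\kappa(d(i,v),R)\le1$. Set
$$K(i,v)=\kappa(d(i,v),R_v),\qquad r_v=1-\sum_iy_iK(i,v),\qquad\mathrm{load}(i)=\sum_vy_vK(i,v).$$
These quantities always refer to the current state. The sum defining $R_v$ is continuous for $R>0$ and equals $y_v\le1$ for small $R>0$. Hence
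$$r_v>0\ \Longrightarrow\ R_v=d(v,S).\tag{5}$$

**Algorithm 1** $\rho$-BEDC with parameter $\alpha\ge1$

1. If $\mathcal B\le\alpha$, return the best $\mathcal B$-subset of $V$.
2. Solve (3). Let $S$ consist of one arbitrary server, and let $\eta=N^{-4}$.
3. For $t=0,\eta,2\eta,\dots$ up to $4\ln N$:
   - *Retirement.* While some $i$ has $y_i>0$ and $\mathrm{load}(i)>\mathcal B^{1/3}$, add $i$ to $S$ with probability $\min\{1,\mathcal B^{1/6}y_i\}$, and set $y_i=0$ in either case.
   - *Firing.* Choose at most one server, choosing $i$ with probability $\eta y_i$. If $i$ is chosen, multiply all masses $y_v$ simultaneously by $1-K(i,v)$, and add $i$ to $S$.
   - *Decay.* If no server fired, multiply all masses $y_v$ simultaneously by $1-\eta r_v$.
4. While $|S|>\mathcal B$, assign each user to a nearest server of $S$ and delete the server with the least assigned benefit. Return $S$.

Step 1 examines at most $N^\alpha$ sets and is exact. The other steps take time polynomial in $N$ and $|U|$, independently of $\alpha$. In particular, $R_v$ is found by sorting, because its defining sum is piecewise linear in $\ln R$.

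Let $\hat S$ denote the set before Step 4. We first show that it nearly meets the budget. All constants hidden by $O(\cdot)$ are absolute.

**Lemma 2.** $\mathbb E(|\hat S|-\mathcal B)_+=O(\mathcal B^{5/6})$.

*Proof:* Write $|y|=\sum_vy_v$. A firing-or-decay step multiplies each mass, in expectation, by at most
$$1-\eta(1-\eta|y|)\le1-\eta/2.\tag{6}$$
Hence the sum of $\eta\,\mathbb E|y|$ over all steps is at most $2\mathcal B$.

Consider the number of firings so far plus $|y|$. It starts at no more than $\mathcal B$, and retirements only lower it. In a firing-or-decay step, its increment has conditional mean between $0$ and $\eta^2\mathcal B^2$, and second moment at most $\eta|y|\mathcal B^{2/3}+\eta^2\mathcal B^2$. The means sum to $O(1)$, and the centered increments form a martingale of total variance $O(\mathcal B^{5/3})$. The expected excess of the number of firings over $\mathcal B$ is therefore $O(\mathcal B^{5/6})$.

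Next fix $v$, and sum $y_iK(i,v)$ over all retirements, using the values just before each retirement. Call a retirement successful if $K(i,v)>0$ and $i$ is added to $S$. Each term is at most the probability of success. So the terms up to and including the first success have expected sum at most 1.

After that success, $R_v$ stays below its value at that moment. Neither the masses nor $m/(2b)$ ever increase, and each server retires at most once. The later terms therefore sum to at most 1.

Weighting by the initial masses $y_v$ gives $\mathbb E\sum y_i\,\mathrm{load}(i)\le2\mathcal B$, where the sum is over retirements. The expected retired mass is thus at most $2\mathcal B^{2/3}$, and retirements add at most $2\mathcal B^{5/6}$ servers in expectation. ■

### C. Benefit Lost to a Pair of Servers

The constant $m$ decreases with $a$, because $m\ln3=x/(e^x-1)$ for $x=a\ln3$. In particular, $m\ge0.42$ when $\gamma\ge1/4$, and $m\ge0.63$ when $\gamma\ge1/2$. Define
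$$\psi(\tau)=\begin{cases}\frac23m\tau\left(1+\frac23m\tau\right),&\tau\ge0,\\\max\{m\tau/2,\,-\log_32\},&-\infty\le\tau\le0.\end{cases}$$
We will use Hoeffding's lemma in the form
$$\ln(1-j+je^{-s})\le-js+s^2/8\qquad(0\le j\le1).\tag{7}$$

**Lemma 3.** *Let $\xi=e^\tau\ge0$.*

*(i) We have $1-(1+2\xi)^{-a}\le(1-\gamma)(1+\psi(\tau))$.*

*(ii) Let $m>1/4$, $0\le s\le2$ and $\chi=e^{-s}+\xi(1+e^{-s})$. Then*
$$1-\chi^{-a}\le(1-\gamma)\bigl(1+\psi(\tau)-cms\bigr),\qquad c=\frac23-\frac s8-\frac s{36(4m-1)}.$$

*Proof:* Write $\chi=(1+2\xi)(1-j+je^{-s})$, where $j=(1+\xi)/(1+2\xi)$.

*Part (ii) for $\tau\ge0$.* Differentiation in $\tau$ gives $j\ge\frac23-\frac\tau9$ and $\ln\frac{1+2\xi}3\le\frac{2\tau}3+\frac{\tau^2}9$. By (7) and completing a square,
$$\ln\frac\chi3\le\frac{2\tau}3+\frac{\tau^2}9-\frac{2s}3+\frac{s\tau}9+\frac{s^2}8\le\frac{2\tau}3+\frac{4m\tau^2}9-cs.$$
Now use $1-\chi^{-a}\le(1-\gamma)(1+m\ln(\chi/3))$, which follows from $e^{-x}\ge1-x$.

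*Part (i).* Let $L(\tau)=(1-(1+2\xi)^{-a})/(1-\gamma)-1$. Then $L(0)=0$ and
$$L'(\tau)=2m\,3^a\xi(1+2\xi)^{-a-1}.$$
This derivative equals $2m/3$ at $\xi=1$. It increases until $\xi=1/(2a)$ and then decreases. For $\tau\ge0$, this proves (i) when $a\ge1/2$. When $a<1/2$, we have $m>1/4$, and (ii) with $s=0$ applies.

For $\tau\le0$, put $q=1/(m\ln3)\ge1$ and $\tau_0=-q\ln4$, so that $m\tau_0/2=-\log_32$. The set where $L'>m/2$ is an interval containing 0. So $m\tau/2-L(\tau)$ attains its minimum on $[\tau_0,0]$ at an endpoint. Since $L$ is increasing, it suffices to prove $L(\tau_0)\le-\log_32$.

The inequality $x\le2\sinh(x/2)$ gives $(m\ln3)^2\le\gamma$. Therefore
$$1+L(\tau_0)\le\frac m\gamma\ln(1+2\cdot4^{-q})\le q\log_3(1+2\cdot4^{-q})\le\log_3\frac32.$$
For the last step, $q\ln(1+2\cdot4^{-q})$ decreases for $q\ge1$, because $(1+x)\ln(1+x)\le1.25x<x\ln4$ on $(0,\frac12]$.

*Part (ii) for $\tau\le0$.* Here $j\ge2/3$ and $(1+2\xi)^{-a}\ge\gamma$. By (7),
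$$\chi^{-a}\ge(1+2\xi)^{-a}+\gamma a\,(2s/3-s^2/8).$$
Combine this with (i). ■

From now on, fix a user $u$ and write
$$g=g_u,\qquad d_v=d(u,v),\qquad w_v=g(d_v),\qquad\Omega_v=(1-\gamma)w_v.$$
Thus $\Omega_v$ bounds the benefit lost when the latency $d_v$ is tripled. For a parameter $\pi\in[0,\frac12]$, define
$$p(w,\beta)=(w-\beta)_+-\pi\min\{(w-\beta)_+,\ 1.03(1-\gamma)w\}.$$
This function is non-negative, and it is non-increasing and 1-Lipschitz in $\beta$.

For servers $v,v'$, possibly equal, and a distance $D\in[0,R_v]$, put
$$K=K(v',v),\qquad\varphi=\kappa(D,R_v),\qquad C=w_v-g(d_v+D)-p(w_v,w_{v'}),$$
$$\Lambda=\begin{cases}\frac43(K-\varphi)(1+\frac23K),&\varphi\le K,\\K-\varphi,&\varphi\ge K.\end{cases}$$
The quantity $C$ will be the loss charged to the ordered pair $(v,v')$.

**Lemma 4.** *There is a symmetric function $n=n(w_v,w_{v'})$, vanishing when $w_v=w_{v'}$, such that $0\le n\le0.515\min\{\Omega_v,\Omega_{v'}\}$ and the following hold whenever $K<1$.*

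*(a) If $d_{v'}\le d_v$, then $C\le\Omega_v(1+b\Lambda)-n/4$.*

*(b) If $d_{v'}>d_v$, then $C\le\Omega_{v'}(1+b\Lambda)+(\pi+\frac16)(\Omega_v-\Omega_{v'})+n/8$.*

*(c) In both cases, $C\le\Omega_v(1+\frac23K+\frac49K^2)$.*

*Proof:* Let $\xi=e^\tau=D/(d_v+d_{v'})$. Since $d(v,v')\le d_v+d_{v'}$ and $K<1$, the definition of $\kappa$ gives $b(K-\varphi)\ge m\tau/2$. If $\tau\ge0$, this also gives $K\ge m\tau$. Consequently,
$$\max\{\psi(\tau),-\tfrac12\}\le b\Lambda\le\tfrac23K+\tfrac49K^2.\tag{8}$$

*Definition of $n$.* Let $d\le d'$ be the two distances $d_v,d_{v'}$ in increasing order. Let $w\ge w'$ and $\Omega\ge\Omega'$ be the corresponding values. Let $\tilde w$ be the largest number in $[w',w]$ with $\tilde w-w'\le1.03(1-\gamma)\tilde w$. Put
$$s=\frac1a\ln\frac{\tilde w}{w'},\qquad n=(\tilde w-w')\Bigl(\frac{2\gamma}3-\frac16\Bigr)_+,\qquad n'=(\tilde w-w')\Bigl(\gamma-\frac12\Bigr)_+.$$
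Regularity gives $d\le e^{-s}d'$. Let $P=\pi\min\{w-w',1.03\Omega\}$. Since $P=\pi(\tilde w-w')+1.03\pi(1-\gamma)(w-\tilde w)$ and $\pi\le\frac12$,
$$P\le(\pi+\tfrac16)(\Omega-\Omega')+n,\qquad P\le\Omega-\Omega'+n'.\tag{9}$$

*Estimates for $n$ and $n'$.* Suppose $n>0$, so that $\gamma>1/4$. We have $w'/\tilde w\ge1.03\gamma-0.03\ge(4\gamma-1)/3$. Together with $\tilde w-w'\le1.03(1-\gamma)\tilde w$, this gives $n\le0.515\Omega'$.

By convexity and evaluation at the endpoints, $1.03\gamma-0.03$ is at least $\gamma^{1.07}$ on $[\frac14,1]$ and at least $\gamma^{1.045}$ on $[\frac12,1]$. With $c$ as in Lemma 3, it follows that
$$s\le1.18\text{ and }c\ge0.47;\qquad s\le1.15\text{ and }c\ge0.5\ \text{ if }\gamma\ge\tfrac12.$$

Put $q=(1-\gamma)/\gamma<3$ and $x=\tilde w/w'-1$. Then $x\le1.03q/(1-0.03q)\le1.132q$. Also $x\le(1+x/2)\ln(1+x)$ and $\gamma w'\ln(1+x)=ms\Omega'$. Hence
$$n=\gamma w'x\Bigl(\frac12-\frac q6\Bigr)\le(1+0.566q)\Bigl(\frac12-\frac q6\Bigr)ms\Omega'\le0.536\,ms\Omega'.$$
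In the same way, $n'=\frac12\gamma w'x(1-q)_+\le\frac12ms\Omega'$. Therefore
$$\max\{\tfrac78n,\ n'\}\le cms\Omega'.\tag{10}$$

*Case $d_{v'}\le d_v$.* Here $p(w_v,w_{v'})=0$ and $\Omega_v=\Omega'$. Put $\sigma=\ln\frac2{1+e^{-s}}\ge0$. Then $d_v+D\le d'(1+2e^{\tau-\sigma})$, so regularity and Lemma 3(i) give
$$C\le\Omega'(1+\psi(\tau-\sigma)).$$
If $n=0$, then (a) follows from (8). Otherwise, (7) gives $\sigma\ge s/2-s^2/8\ge0.35s$. Above its minimum value, $\psi$ has slope at least $m/2$. Thus
$$\psi(\tau-\sigma)\le\max\{\psi(\tau)-0.175ms,\ -\log_32\}\le b\Lambda-\min\{0.175ms,\ 0.13\}.$$
The last minimum is at least $n/(4\Omega')$. This proves (a), and (c) follows from (8).

*Case $d_{v'}>d_v$.* Here $C=w'-g(d+D)+P$ and $d+D\le\chi d'$, with $\chi$ as in Lemma 3.

If $\chi\le1$, then $C\le P\le0.515\Omega$, which gives (c). Part (b) follows from (9), because $\Omega'(1+b\Lambda)\ge\Omega'/2\ge7n/8$.

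If $\chi>1$, then
$$w'-g(d+D)\le w'(1-\chi^{-a})\le\Omega'(1+b\Lambda)-\max\{\tfrac78n,\ n'\}.$$
For $n>0$, this uses Lemma 3(ii), (8) and (10). For $n=0$, we also have $n'=0$, and it uses Lemma 3(i) and $\chi\le1+2\xi$. The two bounds in (9), together with (8), now give (b) and (c). ■

### D. Approximation Ratio

Let $z_v$ be the user's surviving mass at $v$. It starts at $x_{uv}$ and is scaled by the same factors as $y_v$, so $z_v\le y_v$ and $z=\sum_vz_v\le1$. Let $\beta=g(d(u,S))$ be the user's current benefit.

For the analysis only, label a firing of $i$ *inside* with probability $z_i/y_i$, and *outside* otherwise. The first inside firing ends Phase 1 and begins Phase 2.

Let $h(\zeta)=1-(1-e^{-\zeta})/\zeta$. This function is concave, with $h(0)=0$, $h(1)=1/e$ and $h'=b$. Put $\Delta=z-\zeta$ and $\theta=h(\zeta)+b\Delta$. By concavity, $\theta\ge0$. We have
$$\theta+bz=1-e^{-\zeta}+2b\Delta,\qquad(1+z)\theta+bz-\partial_t\theta=z+b\Delta^2.\tag{11}$$
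The first identity follows from $h+\zeta b=1-e^{-\zeta}$. For the second, use $\partial_t\theta=-\zeta h''\Delta$, the identity $(1+\zeta)h+\zeta h'=\zeta$, and the derivative of that identity.

The user's potential is
$$\Phi=\begin{cases}(1-z)\beta+\sum_vz_vw_v-\theta\sum_vz_v\Omega_v&\text{in Phase 1},\\[1mm]\beta+\sum_vz_v\,p(w_v,\beta)&\text{in Phase 2}.\end{cases}$$
The parameter $\pi$ is fixed at $(1+z)/4$, using the value of $z$ just before the first inside firing. Both forms of $\Phi$ are non-decreasing in $\beta$.

The *drift* of $\Phi$ is its expected rate of change when each $i$ fires at rate $y_i$, each mass decays at relative rate $r_v$, and time advances at rate 1.

**Lemma 5.** *The drift of $\Phi$ is non-negative in every state.*

*Proof:* **Phase 1.** Let $k_v=\sum_{v'}z_{v'}K(v',v)$. Outside firings and decay together remove mass from $v$ at relative rate $1-k_v$.

Associate a distance $D\le R_v$ with each such removal: $D=d(i,v)$ for a firing of $i$, and $D=R_v$ for decay. By (1) and (5), the user's benefit after the removal is at least $\max\{\beta,g(d_v+D)\}$.

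Consider an outside firing with removal fractions $K_v$. It lowers $\theta\sum_vz_v\Omega_v$ by
$$\theta\sum_vz_vK_v\Omega_v+b\sum_{v,v'}z_vz_{v'}K_v(1-K_{v'})\Omega_{v'}.$$
In the double sum, replace $\Omega_{v'}$ by $\min\{\Omega_v,\Omega_{v'}\}$. Then use symmetry and $2K_vK_{v'}\le K_v^2+K_{v'}^2$. The decrease is at least
$$\sum_vz_vK_v\Omega_v\bigl(\theta+b(1-K_v)W_v\bigr),\qquad W_v=\sum_{v'}z_{v'}\min\{1,\Omega_{v'}/\Omega_v\}.$$
Meanwhile, $(1-z)\beta$ rises by at least the removed mass times the new benefit. So each unit of mass removed from $v$ lowers $\Phi$ by at most
$$w_v-\max\{\beta,g(d_v+D)\}-\Omega_v\bigl(\theta+b(1-\varphi)W_v\bigr),\tag{12}$$
where $\varphi=\kappa(D,R_v)$. The same bound holds for decay, with $\varphi=0$. For each $v$, fix the removal distance $D$ that maximizes (12). If $k_v=1$, take $D=R_v$.

After an inside firing of $v'$, the potential is at least $w_{v'}+\sum_vz_v(1-K(v',v))p(w_v,w_{v'})$. Inside firings therefore contribute at least
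$$(1-z)\sum_vz_v(w_v-\beta)+z\theta\sum_vz_v\Omega_v+\sum_{v,v'}z_vz_{v'}(1-K(v',v))\,p(w_v,w_{v'})$$
to the drift.

Split the removal rate as $1-k_v=(1-z)+\sum_{v'}z_{v'}(1-K(v',v))$. In (12), bound the maximum from below by $\beta$ on the first part and by $g(d_v+D)$ on the second. The terms containing $\beta$ cancel. Adding the time derivative and using (11), the drift is at least $\sum_vz_vJ_v$, where
$$J_v=\Omega_v\Bigl[z-k+ke^{-\zeta}+b\Delta^2-2b\Delta k-b(1-k)(H+\varphi W)\Bigr]-\sum_{v'}z_{v'}(1-K)C.$$
Here $k=k_v$, $W=W_v$ and $H=z-W$, while $K$ and $C$ refer to the pair $(v,v')$.

Fix $v$. Write $\omega=\min\{1,\Omega_{v'}/\Omega_v\}$ and define the following sums over $v'$:
$$I=\sum z_{v'}\omega K,\quad Q=\sum z_{v'}\omega K^2,\quad X=\sum z_{v'}(1-\omega)K,\quad Y=\sum z_{v'}(1-\omega)(1-K).$$
Then $k=I+X$ and $H=X+Y$. Lemma 4(a) and (b) give
$$J_v\ge b\Omega_vG+\sum_{d_{v'}\le d_v}z_{v'}(1-K)\frac n4-\sum_{d_{v'}>d_v}z_{v'}\frac n8,\tag{13}$$
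where
$$G=\Delta^2+\Bigl(\frac{e^{-\zeta}}b-2\Delta\Bigr)k+\frac{5/6-\pi}b\,Y-(1-k)(H+\varphi W)-\sum z_{v'}\omega(1-K)\Lambda.$$

By (4), $\zeta=z-\Delta$ and $\pi=(1+z)/4$,
$$\frac{e^{-\zeta}}b\ge2-\frac{2z}3+\frac{2\Delta}3,\qquad\frac{5/6-\pi}b\ge\frac13\Bigl(2+\frac{4\zeta}3\Bigr)+\frac{1-z}2\ge\frac{10}9-\frac{4\Delta}9.$$
After these substitutions, the terms containing $\Delta$ are
$$\Delta^2-\tfrac43\Delta(k+Y/3)\ge-\tfrac49(k+Y/3)^2.$$
Using $z=W+H\le1$ and $k\ge I$, we obtain
$$G\ge\Bigl(2-\frac{2W}3\Bigr)I-\varphi W(1-I)-\sum z_{v'}\omega(1-K)\Lambda+G',$$
where
$$G'=\frac X3+\frac Y9+\frac{IH}3+XH-\frac49\Bigl(I+X+\frac Y3\Bigr)^2.$$
Expanding the square and using $Y\le1$ gives
$$G'\ge\frac X3-\frac59IX-\frac49I^2\ge-\frac49I^2(1+X)\ge-\frac49Q.$$
The second inequality uses $\frac59I\le\frac13+\frac49I^2$. The third uses $I^2\le WQ$ and $W(1+X)\le W(2-W)\le1$.

Consequently $G\ge\sum z_{v'}\omega\,\Theta$, where
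$$\Theta=\Bigl(2-\frac{2W}3\Bigr)K-\varphi(1-WK)-\frac49K^2-(1-K)\Lambda.$$
As a function of $\varphi$, this is linear on $[0,K]$ and on $[K,1]$. Its values at $\varphi=0,K,1$ are
$$\tfrac23(1-W)K+\tfrac89K^3,\qquad(1-W)K(1-\tfrac49K)+WK(\tfrac13+\tfrac59K),\qquad\tfrac13WK+\tfrac59K^2.$$
Each is at least $K^3/2$, so $\Theta\ge K^3/2$.

If $d_{v'}\le d_v$, then $\omega=1$ and $b\Omega_v/2\ge0.132\,\Omega_v\ge n/4$. Such a server contributes at least $z_{v'}(K^3+1-K)n/4\ge z_{v'}n/8$ to (13). Therefore
$$J_v\ge\sum_{d_{v'}\le d_v}z_{v'}\frac n8-\sum_{d_{v'}>d_v}z_{v'}\frac n8.$$
Since $n$ is symmetric and vanishes on ties, $\sum_vz_vJ_v\ge0$.

**Phase 2.** Restrict all sums, including those defining $z$ and $k_v$, to servers with $w_v>\beta$. Treat firings of other servers as outside. Let $M_v=\min\{w_v-\beta,1.03\Omega_v\}$.

Suppose an outside firing raises the benefit to $\beta'$. By the Lipschitz property of $p$ and $z\le1$, it changes $\Phi$ by at least
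$$-\sum_vz_vK_v\bigl(p(w_v,\beta)-(\beta'-\beta)\bigr).$$
Thus (12) is replaced by $w_v-\max\{\beta,g(d_v+D)\}-\pi M_v$, which also covers decay. Again choose the worst $D$ for each $v$.

Inside firings contribute as in Phase 1, with $\pi M_v$ in place of $\theta\Omega_v$. The same split of $1-k_v$ shows that the drift is at least
$$\sum_vz_v\Bigl[(1+z-k_v)\pi M_v-\sum_{v'}z_{v'}(1-K)C^*\Bigr],\qquad C^*=\min\{C,\ w_v-\beta\}.$$
Since $z$ never increases, $\pi(1+z)\ge(1+z)^2/4\ge z$. It therefore suffices to show, for every pair, that
$$(1-K)C^*+K\pi M_v\le M_v.$$
This is immediate if $M_v=w_v-\beta$ or $K=1$. Otherwise $M_v=1.03\Omega_v$, and Lemma 4(c) bounds the left side by
$$\Omega_v\bigl(1+0.182K-\tfrac29K^2-\tfrac49K^3\bigr)\le\Omega_v\bigl(1+\tfrac1{72}+0.1K-\tfrac29K^2\bigr)<1.03\,\Omega_v.$$
Here we used $K^3\ge\frac3{16}K-\frac1{32}$. ■

**Lemma 6.** *Let $w^*_u=\max_vg_u(d(u,v))$. Every user satisfies*
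$$(1+\mathcal B^{-1/6})\,\mathbb E\,g_u(d(u,\hat S))\ge\rho_a\sum_vx_{uv}\,g_u(d(u,v))-O(w_u^*/N^2).$$

*Proof:* Initially $\zeta=1$ and $\theta\le1/e$, so $\Phi\ge\rho_a\sum_vx_{uv}w_v$.

In both phases, $\Phi$ is a polynomial of degree at most two in the masses and is smooth in $t$. Its value and its first and second derivatives in these variables are $O(w_u^*)$. A step fires with probability at most $\eta N$, and decay changes the user's masses by at most $\eta$ in total.

The expected change in a firing-or-decay step is therefore $\eta$ times the drift, up to $O(\eta^2Nw_u^*)$. By Lemma 5, these steps lose $O(w_u^*/N^2)$ altogether.

Suppose $i$ retires and the benefit changes from $\beta$ to $\beta'$. In either phase, $\Phi$ falls by at most $z_i(w_i-\beta')_+$. This is zero if $i$ is added with certainty. Otherwise it is at most
$$y_i(w_i-\beta)_+=\mathcal B^{-1/6}\,\mathbb E[\beta'-\beta].$$
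Since $\beta$ never decreases, all retirements together lose at most $\mathcal B^{-1/6}\,\mathbb E\,g(d(u,\hat S))$ in expectation.

At the end, $\Phi\le\beta+zw_u^*$, and (6) gives $\mathbb Ez\le N^{-2}$. ■

**Theorem 7.** *Suppose the latencies satisfy (1) and every $g_u$ is $a$-regular. For every $\varepsilon\in(0,1)$, there is $\alpha=O(\varepsilon^{-6})$ for which $\rho$-BEDC always returns at most $\mathcal B$ servers and*
$$\mathbb E\,\mathcal Z(S)\ge\Bigl(1-\frac{1-3^{-a}}e-\varepsilon\Bigr)OPT.$$
*For each model in (2), no randomized polynomial-time algorithm has a constant expected ratio above $\rho_a$, unless $\mathcal{NP}\subseteq\mathcal{BPP}$.*

*Proof:* If $\mathcal B\le\alpha$, the output is optimal. Otherwise, sum Lemma 6 over the users. Since $\sum_uw_u^*\le\sum_v\mathcal Z(\{v\})\le N\cdot OPT$,
$$\mathbb E\,\mathcal Z(\hat S)\ge\bigl(\rho_a-O(\mathcal B^{-1/6})\bigr)OPT.$$
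Each deletion in Step 4 loses at most a $1/|S|$ fraction of the current benefit. If $|\hat S|>\mathcal B$, the output thus satisfies $\mathcal Z(S)\ge\mathcal B\,\mathcal Z(\hat S)/|\hat S|$. Since $\mathcal Z(S)\le OPT$,
$$\mathcal Z(\hat S)-\mathcal Z(S)\le\frac{(|\hat S|-\mathcal B)_+}{\mathcal B}\,OPT.$$
By Lemma 2, the expected ratio is at least $\rho_a-O(\mathcal B^{-1/6})$. Choose $\alpha$ to make the error at most $\varepsilon$. The second statement follows from Theorem 1. ■

## IV. Analytical Evaluation

Table II compares proved worst-case guarantees. No experiments were run.

Table II. Ratios for the benefit $(1+r)^{-a}$ under metric latencies

| $a$ | 1/4 | 1/2 | 1 | 2 | 3 |
|---|---|---|---|---|---|
| Greedy guarantee [2] | 0.632 | 0.632 | 0.632 | 0.632 | 0.632 |
| Threshold $\rho_a$ | 0.912 | 0.845 | 0.755 | 0.673 | 0.646 |

The threshold tends to 1 as $a\to0$ and to $1-1/e$ as $a\to\infty$. The error term and the running time have not been optimized, so Theorem 7 should be read as a complexity result.

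## V. Related Work

BEDC [1] is a form of maximum facility location, for which Cornuéjols, Fisher and Nemhauser [2] proved the greedy ratio $1-1/e$. Submodularity also underlies the guarantees for FemtoCaching [13]. Better ratios are known for objectives of bounded curvature [11] and for several geometric coverage problems [12]. Neither result applies here: the metric is arbitrary, and two nearly coincident servers bring the curvature arbitrarily close to 1.

The instances in Theorem 1 come from Guha and Khuller [4] and Jain, Mahdian and Saberi [5]. For clustering with cost $r^p$, they give the hardness factor $1+(3^p-1)/e$. Cohen-Addad et al. [10] matched this factor for k-median and k-means in time exponential in the number of centers. A recent preprint [8] matches it for k-median in polynomial time, and [9] addresses the threshold for metric facility location.

Our ratio is the same expression at $p=-a$, but it does not follow from a bound on expected latency. Even a factor $1+2/e$ for every user would yield, through Jensen's inequality, only $(1+2/e)^{-a}$. At $a=1$ this is $0.576$, below the greedy guarantee.

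The closest source of technique is Byrka et al. [6]. From that work we take rounding by unit-mass neighborhoods of facilities, the term $(1-z)\beta$ in the potential, the reduction to pairs of facilities, and the idea of treating very influential facilities separately. This line of rounding is developed further in [7], and we claim no priority for distance-dependent removal as such. What is added here is the time-dependent logarithmic rule and its two-phase analysis, which attain the exact ratio for every negative power.

## VI. Conclusion

Under metric latencies and a benefit that decays as $r^{-a}$, the approximation threshold of BEDC is $1-(1-3^{-a})/e$. The algorithm handles user-specific $a$-regular benefits and respects the budget on every run.

The result concerns one data item with equally priced replicas, and it does not cover benefit functions with jumps. Natural next questions are whether the bound of Theorem 1 is attained for every non-increasing benefit function, and whether the same thresholds hold when several items compete for server capacity.
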